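\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Tight Limits on Static-Gain Tracking Consensus with Asynchronous Intermittent Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far tracking consensus with intermittent communications extends from a common ON/OFF schedule to individual schedules. Integrator chains of order $n\ge2$ follow a leader over an undirected graph with weights in $[1,w]$, using one static gain vector and agent-dependent coupling strengths. In each of its own cycles, of length at most $T$, an agent stops receiving for at most $\theta$ times its ON duration, but is still heard by its neighbors. Let $\lambda$ be the smallest eigenvalue of the degree-normalized grounded Laplacian. For every $\theta>0$ and every such graph with $\lambda$ below a threshold, each gain of bandwidth above a constant times $\lambda/T$ is proved to be destabilized by a periodic schedule, whatever the coupling strengths. A matching design shows that, on these graphs, the best worst-case convergence rate is $\Theta(\lambda/T)$. For $T\ge1$ and a leader whose first $n$ derivatives are bounded by $c_z$, the best degree-weighted root-mean-square tracking error is $\Theta(c_z(T/\lambda)^{n-1})$. The threshold and the constants depend only on $n$, $\theta$ and $w$. Under a common schedule with small $\theta$, by contrast, every rate and a graph-independent error are attainable.
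\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ooperative} control of multi-agent systems (MASs) relies on receivers and sensors that fail from time to time. A common model lets the network alternate between an ON mode and an OFF mode and asks how much OFF time can be tolerated \cite{source,wen}. Azarbahram \cite{source} treats high-order nonlinear agents with colored noise by giving each agent a linear virtual system, which does all the communicating. The virtual systems track the leader if the OFF-to-ON ratio of every cycle is below a resiliency level, $13.2\%$ in the example of \cite{source}. A poorly connected graph is compensated by a large coupling gain.

The motivation in \cite{source} is that an individual agent may be unable to receive data, whereas the analysis switches all agents together. Individual failures look milder than a total blackout, so one may expect a similar resiliency level for them. Positive results for asynchronous losses are indeed known for first-order coordination \cite{senejohnny}, for output regulation with discrete-time exchanges \cite{abdessameud}, and for linear agents over jointly connected graphs \cite{chen}. They concern particular designs and do not identify the best performance of a static gain.

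The closest known limitations are of three kinds. Tegling, Bamieh and Sandberg \cite{tegling} prove that a \emph{fixed} gain of order $n\ge3$ loses stability when the relevant Laplacian eigenvalue tends to zero. On undirected graphs this obstruction is absent for $n=2$, and the gain scaling of \cite{source} removes it. Chitour and Sigalotti \cite{cs} show that a planar plant with intermittent feedback has a finite best rate when the ON fraction is small. They also show that every rate is attainable, in any dimension, when this fraction is close to one. Finally, time variation can make first-order averaging \cite{olshevsky} and gradient flows \cite{cmp} very slow, the latter even at high gain. These first-order systems never become unstable.

This paper shows that individual outages impose a limit that no retuning of the gain removes. Let $\lambda$ be the normalized grounded eigenvalue in \eqref{lambda}, $\theta$ the permitted OFF-to-ON ratio, and $T$ the maximal cycle length. The contributions are as follows; they concern undirected graphs with bounded weights and sufficiently small $\lambda$. \textbf{(\textit{i})} Compared with \cite{tegling,cs,cmp}, exponential instability is proved for every $n\ge2$, every $\theta>0$ and all coupling strengths, as soon as the bandwidth of the gain exceeds a constant times $\lambda/T$. Hence the design of \cite{source}, with a fixed Lyapunov matrix, has no positive graph-independent resiliency level against individual outages. \textbf{(\textit{ii})} Compared with the sufficient conditions in \cite{source,wen,chen}, the optimal rate and, for $T\ge1$, the optimal tracking error are determined on each such graph, up to factors independent of the graph.

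The mechanism is that short outages, passed from group to group, imitate a total blackout of length of order $T/\lambda$. The main difficulty is to turn the resulting transient growth into instability, uniformly in the number of agents and in the gain.

Section II formulates the problem. Section III proves the lower bound and gives the matching design. Section IV applies the results to specific networks, and Section V concludes.

\section{Preliminaries and Problem Formulation}

The follower graph has weights $a_{i,j}$ and Laplacian $\mathcal L$. Follower $i$ is linked to the leader with weight $b_i\ge0$. Put
\[
H=\mathcal L+\operatorname{diag}(b_i),\quad d_i=b_i+\textstyle\sum_ja_{i,j},\quad D=\operatorname{diag}(d_i).
\]
The all-ones vector is $\one$, the spectral radius is $\rho(\cdot)$, and $\succeq$ is the semidefinite order. Inequalities between vectors are entrywise.

\begin{assumption}\label{A1}\upshape
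The graph of the $N$ followers is undirected and has no loops. Every follower has a path to the leader, and all nonzero $a_{i,j}$ and $b_i$ lie in $[1,w]$.
\end{assumption}

Thus $H$ is positive definite. Write $\langle x,y\rangle_H=x\T Hy$ and $\|x\|_D^2=x\T Dx$, and define
\begin{equation}\label{lambda}
\lambda=\lambda_{\min}(D^{-1}H)=\min_{x\ne0}\frac{\|x\|_H^2}{\|x\|_D^2}\le\frac{\sum_ib_i}{\sum_id_i}\le1 .
\end{equation}
In particular, $\lambda$ is small whenever a small fraction of the followers hears the leader. Unless stated otherwise, $\mathbb R^N$ carries $\langle\cdot,\cdot\rangle_H$, $\mathbb R^n$ is Euclidean, and $\mathbb R^N\otimes\mathbb R^n$ carries the product inner product. Operator norms, adjoints and $\succeq$ refer to these inner products.

\subsubsection{Distributed virtual systems}
Let $n\ge2$. Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $B=[0,\dots,0,1]\T$.

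\begin{assumption}[as in \cite{source}]\label{A2}\upshape
The leader signal $z_r$ is of class $C^n$, with $|z_r^{(l)}|\le c_z$ for $l=1,\dots,n$.
\end{assumption}

With $\bar z_r=[z_r,\dots,z_r^{(n-1)}]\T$, the virtual systems are
\begin{align}
\dot\eta_i&=A\eta_i+\chi_i(t)\gamma_iBK\zeta_i,\label{sys}\\
\zeta_i&=\textstyle\sum_ja_{i,j}(\eta_j-\eta_i)+b_i(\bar z_r-\eta_i).\nonumber
\end{align}
Here $\chi_i=1$ when agent $i$ is ON and $\chi_i=0$ when it is OFF. An OFF agent receives nothing, but its state remains available to its ON neighbors. A \emph{design} consists of a gain $K=[k_n,\dots,k_1]$ and coupling strengths $\gamma_i>0$, all of which may depend on the graph. The model of \cite{source} has $\gamma_i=1$ and a \emph{common} schedule $\chi_1=\dots=\chi_N$.

In \cite{source}, the output $z_i$ of the physical agent follows $\eta_{i,1}$ under a local controller, which does not act on \eqref{sys}. The quantities $\mathbb E|z_i-z_r|$ and $|\eta_{i,1}-z_r|$ differ by at most the local error $\mathbb E|z_i-\eta_{i,1}|$. The analysis is therefore carried out for \eqref{sys}.

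Put $\Sigma=\operatorname{diag}(\chi_i)$ and $Q=\operatorname{diag}(\gamma_i)H$. The errors $\varsigma_i=\eta_i-\bar z_r$ satisfy
\begin{equation}\label{err}
\dot\varsigma=(I\otimes A-\Sigma Q\otimes BK)\varsigma-(\one\otimes B)z_r^{(n)} .
\end{equation}
Let $\Phi(t,t')$ be the transition matrix of \eqref{err}, and $\Psi(t,t')$ that of $\dot x=-\Sigma Qx$. Each $\Sigma Q$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_H$, so $\|\Psi\|\le1$. Also, $-\Sigma Q$ has nonnegative off-diagonal entries and $Q\one\ge0$. Hence $\Psi$ has nonnegative entries, and
\begin{equation}\label{mono}
0\le\Psi(t,t')\one\le\one,\quad
\partial_{t'}\Psi(t,t')\one=\Psi\Sigma(t')Q\one\ge0 .
\end{equation}

\subsubsection{Problem formulation}
Fix $\theta>0$ and $T>0$. The cycle condition of \cite{source} is imposed on each agent separately.

\begin{definition}\upshape
A schedule is \emph{admissible} if, for each $i$, the time axis is divided into a locally finite sequence of cycles of the following form. An ON interval of length $\mathscr G>0$ is followed by an OFF interval of length $\mathscr C\in[0,\theta\mathscr G]$, with $\mathscr G+\mathscr C\le T$.
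\end{definition}

Surplus ON time can be cut into cycles with $\mathscr C=0$. A piecewise constant schedule is therefore admissible if the following holds.
\begin{itemize}
\item[(A)] Every maximal OFF interval of an agent, of length $\mathscr C$, has $(1+1/\theta)\mathscr C\le T$ and directly follows at least $\mathscr C/\theta$ units of ON time of that agent.
\end{itemize}
A periodic pattern on $\mathbb R$ satisfying (A) becomes admissible on $[0,\infty)$ after finitely many initial outages are deleted. It will be called a \emph{periodic admissible schedule}. Its monodromy matrix is the transition matrix over one period.

\begin{definition}\upshape
The \emph{rate} $\mathcal R$ of a design is the supremum of all real $\delta$ such that $e^{\delta t}\Phi(t,0)$ is bounded for every admissible schedule. Its \emph{tracking error} is
\[
\mathcal E=\sup\ \limsup_{t\to\infty}\Big(\frac{\sum_id_i|\eta_{i,1}-z_r|^2}{\sum_id_i}\Big)^{1/2}.
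\]
The supremum is over admissible schedules, initial states, and leaders satisfying Assumption~\ref{A2}.
\end{definition}

Let $k(\sigma)=\sum_{j=1}^nk_j\sigma^{n-j}$. The characteristic polynomial of $A-\mu BK$ is $\sigma^n+\mu k(\sigma)$, so asymptotic stability without outages requires all $k_j>0$. For such a gain, define the \emph{bandwidth}
\[
\omega(K)=\max_{2\le j\le n}(k_j/k_1)^{1/(j-1)} .
\]
It is unchanged when $K$ is multiplied by a positive scalar. For $n=2$ it is the ratio of the position gain to the velocity gain. For $\sigma>0$, the substitution
\begin{equation}\label{scale}
k_j\mapsto\sigma^jk_j,\qquad T\mapsto T/\sigma
\end{equation}
speeds up the unforced system by the factor $\sigma$, up to conjugation by $\operatorname{diag}(1,\sigma,\dots,\sigma^{n-1})$. It multiplies $\omega(K)$ by $\sigma$.

In Section III, a \emph{constant} is a positive number depending only on $n$, $\theta$ and $w$. The letter $C$ denotes constants that may change from line to line.

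\section{Design and Analysis}

The limitation is derived first. Consider a design with all $k_j>0$ that has the following weak stability property.
\begin{itemize}
\item[(S)] The monodromy matrix of every periodic admissible schedule has spectral radius at most one.
\end{itemize}
Put $\alpha_0=1/(1+\theta)$ and $\mathcal F_\alpha=I\otimes A-\alpha Q\otimes BK$ for $\alpha\in\{1,\alpha_0\}$. The Lie product formula gives
\begin{equation}\label{lie}
e^{t\mathcal F_{\alpha_0}}=\lim_{l\to\infty}\big(e^{\theta\alpha_0t(I\otimes A)/l}\,e^{\alpha_0t\mathcal F_1/l}\big)^l .
\end{equation}
For large $l$, the right side consists of admissible common cycles. By continuity of $\rho$, every finite product of matrices $e^{t\mathcal F_\alpha}$ with $t\ge0$ has spectral radius at most one.

The first lemma excludes weak coupling. It uses Burnside's theorem, that an irreducible semigroup of complex matrices containing $I$ spans the full matrix algebra, together with a standard trace argument \cite{rr}.

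\begin{lemma}\label{L1}\upshape
There is a constant $\kappa_1$ such that (S) implies $\mu k_1\ge\kappa_1\omega(K)$ for every eigenvalue $\mu$ of $Q$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of nonnegative gains $K'$ for which all finite products of the matrices $e^{t(A-\alpha BK')}$, with $t\ge0$ and $\alpha\in\{1,\alpha_0\}$, have spectral radius at most one. This set is closed, is invariant under the gain scaling in \eqref{scale}, and contains $\mu K$.

Suppose that $K'\in\mathcal K$ has $k_1'=0$. Then $K'B=0$, so both $A$ and $BK'$ are nilpotent. Bring them to a common block triangular form over $\mathbb C$ with irreducible diagonal blocks. Let $\mathcal G$ be the semigroup of the above products on one diagonal block. It spans the full matrix algebra, and $|\operatorname{tr}(XX')|\le n$ for all $X,X'\in\mathcal G$. Since the trace pairing is nondegenerate, $\mathcal G$ is bounded.

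The generators have trace zero on the block, so all elements of $\mathcal G$ have determinant one. The closure of $\mathcal G$ is thus a compact semigroup of invertible matrices, hence a group. By the Lie product formula, it contains the blocks of $e^{tA}$ and $e^{tBK'}$ for all real $t$. A nilpotent matrix with bounded exponential is zero. All diagonal blocks of $A$ and $BK'$ therefore vanish, so $A-BK'$ is nilpotent and $K'=0$.

Consequently, $k_1'\ge\kappa$ on the compact set $\{K'\in\mathcal K:\max_jk_j'=1\}$, for some constant $\kappa\le1$. On this set $\omega(K')\le1/\kappa$, so $k_1'\ge\kappa^2\omega(K')$. Both sides scale equally under \eqref{scale}. The inequality therefore holds for $K'=\mu K$.
\end{proof}

Apply \eqref{scale} and then absorb $k_1$ into the $\gamma_i$. Until the end of the proof of Theorem~\ref{T1}, it may thus be assumed that
\begin{equation}\label{norm}
k_1=1,\qquad\omega(K)=1,\qquad Q\succeq\kappa_1I .
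\end{equation}
The cycle bound is now the original value of $\omega(K)T$. Moreover, $0<k_j\le1$ for all $j$, and $k_j=1$ for some $j\ge2$. The matrix $\Pi=BK$ satisfies $\Pi^2=\Pi$ and $\|\Pi\|+\|I-\Pi\|\le p:=3\sqrt n$.

Two structural facts will be needed. First, the transition matrix of $-\Sigma Q\otimes\Pi$ is $U=I\otimes(I-\Pi)+\Psi\otimes\Pi$. Iterated variation of constants gives
\begin{equation}\label{dyson}
\Phi(L,0)=\sum_{j\ge0}\int U(L,t_j)(I\otimes A)\cdots(I\otimes A)U(t_1,0),
\end{equation}
with integration over $0<t_1<\dots<t_j<L$. The $j$-th integrand is a sum of $2^{j+1}$ terms $X\otimes X'$. Each $X$ is a time-ordered product of matrices $\Psi$ over disjoint intervals. The second factors satisfy $\sum X'=A^j$ and $\sum\|X'\|\le p^{j+1}$. Hence, however large the $\gamma_i$ are,
\begin{equation}\label{bounds}
\begin{aligned}
\|\Phi(L,0)\|&\le pe^{pL},\\
\|\Phi(L,0)-U(L,0)\|&\le p(e^{pL}-1).
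\end{aligned}
\end{equation}

Second, let $J$ be the matrix $k(A)$ with its rows in reverse order. This is the classical Hankel symmetrizer:
\[
J=J\T,\qquad JA=A\T J,\qquad JB=K\T .
\]
Put $\mathcal J=I\otimes J$, and call an operator $\mathcal X$ \emph{$\mathcal J$-symmetric} if $\mathcal J\mathcal X$ is self-adjoint. Every $I\otimes A-\Sigma Q\otimes\Pi$ and both $\mathcal F_\alpha$ have this property, because $J\Pi=K\T K$. The property is preserved by real linear combinations, exponentials, and products that read the same in both directions.

The next lemma combines common schedules into an operator that is almost positive with respect to $\mathcal J$.

\begin{lemma}\label{L2}\upshape
Assume (S) and \eqref{norm}. There are a constant $V$ and real linear combinations $f_1,f_{\alpha_0}$ of $e^{-t},\dots,e^{-(n-1)t}$, with $1+\sum_\alpha\int_0^\infty|f_\alpha|\le V$, for which the following holds. If $0<\tau_1\le1$ and $E=e^{\tau_1\mathcal F_1}$, then
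\begin{equation}\label{Y}
Y:=I+\sum_\alpha\int_0^\infty\! f_\alpha(t)Ee^{t\mathcal F_\alpha}E\,dt=\mathcal P\mathcal J+\Delta .
\end{equation}
Here $\mathcal P$ is self-adjoint with $\mathcal P\succeq I\otimes BB\T$, and $\Delta$ is $\mathcal J$-symmetric with $\|\Delta\|\le C\tau_1$.
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $Q$, the operators involved are block diagonal, with one block for each eigenvalue $\mu\ge\kappa_1$. For $\sigma>0$, put
\[
v=(\sigma I-A)^{-1}B,\qquad g=Kv=k(\sigma)/\sigma^n\ge1/\sigma .
\]
Since $K(\sigma I-A)^{-1}=v\T J$, the rank-one update formula gives
\begin{equation}\label{res}
R_\mu(\sigma):=(\sigma I-A+\mu\Pi)^{-1}=R_\infty(\sigma)+\frac{vv\T J}{g(1+\mu g)},
\end{equation}
where $R_\infty(\sigma)=(\sigma I-A)^{-1}-vv\T J/g$. For $\sigma=1,\dots,n-1$, these matrices have norm at most $C$, uniformly in $\mu\ge0$.

The adjugate of $\sigma I-A+\mu\Pi$ is affine in $\mu$, because $\Pi$ has rank one. Its expansion in $\sigma$ begins with
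\[
\sigma^{n-1}I+\sigma^{n-2}\big(A+\mu(I-\Pi)\big).
\]
Divide the adjugate by $\sigma^n+\mu k(\sigma)$ and let $\mu\to\infty$. It follows that $k(\sigma)R_\infty(\sigma)$ is a polynomial of degree $n-2$ with leading coefficient $I-\Pi$. Lagrange interpolation at $1,\dots,n-1$ yields
\begin{equation}\label{lag}
I-\Pi=\sum_{l=1}^{n-1}\nu_lR_\infty(l),\qquad\nu_l=\frac{k(l)}{\prod_{j\ne l}(l-j)},
\end{equation}
with $|\nu_l|\le n^n$.

Choose a constant $\beta$ such that $\beta(1-\alpha_0)x\ge1+\alpha_0x$ for all $x\ge\kappa_1/n$. Define
\[
Z_\mu=\sum_l\Big[-\nu_lR_\mu(l)+\beta|\nu_l|\big(R_{\alpha_0\mu}(l)-R_\mu(l)\big)\Big].
\]
Write $v_l,g_l$ for $v,g$ at $\sigma=l$, and put $x_l=\mu g_l\ge\kappa_1/n$. By \eqref{res} and \eqref{lag}, $I+Z_\mu=\Pi+P_\mu J$, where
\[
P_\mu=\sum_l\Big[\beta|\nu_l|\frac{(1-\alpha_0)x_l}{1+\alpha_0x_l}-\nu_l\Big]\frac{v_lv_l\T}{g_l(1+x_l)}\succeq0 .
\]

The operator $Z$ with blocks $Z_\mu$ has norm at most $C$. It is a linear combination, with coefficients bounded by constants, of the resolvents
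\[
(lI-\mathcal F_\alpha)^{-1}=\int_0^\infty e^{-lt}e^{t\mathcal F_\alpha}dt .
\]
These integrals converge because $\rho(e^{\mathcal F_\alpha})\le1$. This defines $f_\alpha$ and $V$, and gives $Y=I+EZE$.

Let $E_0=e^{-\tau_1Q\otimes\Pi}$, whose blocks are $E_\mu=I-\Pi+e^{-\mu\tau_1}\Pi$. They satisfy $I-E_\mu^2+E_\mu\Pi E_\mu=\Pi=BB\T J$ and $JE_\mu=E_\mu\T J$. Therefore
\[
I+E_\mu Z_\mu E_\mu=(BB\T+E_\mu P_\mu E_\mu\T)J .
\]
The matrices in parentheses are the blocks of $\mathcal P$. By \eqref{bounds}, the remainder $\Delta=EZE-E_0ZE_0$ has norm at most $C\tau_1$. It is $\mathcal J$-symmetric because $Y$ and $\mathcal P\mathcal J$ are.
\end{proof}

Individual outages enter through the next lemma. Fix $\phi$ with $H\phi=\lambda D\phi$ and $\|\phi\|_H=1$. The first part of the proof is a crude version of the range estimate of Barnes and Feige \cite{bf}. The last part adapts the telescoping argument for the quantum union bound \cite{gao,ov}.

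\begin{lemma}\label{L3}\upshape
For each integer $m\ge1$, the followers can be partitioned into possibly empty classes $S_0,\dots,S_m$ with the following property. Let $X$ be a product of $q$ matrices $e^{-t_j\Sigma_jQ}$, where $t_j\ge0$ and each $\Sigma_j$ switches OFF exactly one class. Then
\[
|\langle\phi,X\phi\rangle_H-1|\le\sqrt{\Lambda q\lambda},\qquad\Lambda=12w(m+1)^5 .
\]
\end{lemma}

\begin{proof}
Consider the random walk on the weighted graph, stopped at the leader. For a set $S$ of followers, let $G_S$ be the inverse of the principal submatrix of $H$ outside $S$, extended by zeros. The following facts are standard \cite{lp}.
\begin{itemize}
\item $G_S$ is symmetric, and $0\le G_S(i,j)\le G_S(j,j)$.
\item $G_S(j,j)$ is the effective resistance from $j$ to $S\cup\{\text{leader}\}$.
\item $h_S=G_SD\one$ is the vector of expected hitting times of that set.
\end{itemize}

Suppose that exactly $l$ followers lie outside $S$, and let $j$ be one of them. Let $o_j$ be the total weight of its edges to $S$ and to the leader. Then $G_S(j,j)\le\min\{l,1/o_j\}$ and $d_j\le wl+o_j$, so $d_jG_S(j,j)\le2wl^2$. The expected exit time from any set of $l$ followers is therefore at most $2wl^3$. By the strong Markov property, this also bounds the expected number of steps during which the walk has visited exactly $l$ followers and has not stopped.

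Assign the followers to classes independently and uniformly. A given class $S$ misses $l$ given followers with probability $(m/(m+1))^l$. Hence
\[
\mathbb E\,h_S(i)\le\sum_{l\ge1}2wl^3\Big(\frac m{m+1}\Big)^l\le12w(m+1)^4 .
\]
The numbers $\pi_i=\lambda d_i\phi_i^2$ sum to one. Summing over the classes shows that some partition has $\sum_i\pi_ih_S(i)\le\Lambda$ for every class $S$. Fix this partition.

Let $u$ vanish on a class $S$. The Cauchy--Schwarz inequality and $2\phi_i\phi_j\le\phi_i^2+\phi_j^2$ give
\begin{align}
\langle\phi,u\rangle_H^2&=\lambda^2(\phi\T Du)^2\le\lambda^2\|u\|_H^2\,\phi\T DG_SD\phi\nonumber\\
&\le\lambda^2\|u\|_H^2\sum_id_i\phi_i^2h_S(i)\le\Lambda\lambda\|u\|_H^2 .\label{angle}
\end{align}
Put $y_0=\phi$, $y_j=e^{-t_j\Sigma_jQ}y_{j-1}$ and $u_j=y_{j-1}-y_j$. Each $u_j$ vanishes on a class. Each factor is self-adjoint with spectrum in $[0,1]$, where $(1-x)^2\le1-x^2$. Thus $\|u_j\|_H^2\le\|y_{j-1}\|_H^2-\|y_j\|_H^2$, and so $\sum_j\|u_j\|_H\le\sqrt q$. Since $\phi-X\phi=\sum_ju_j$, the claim follows from \eqref{angle}.
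\end{proof}

\begin{thm}\label{T1}\upshape
For every $n\ge2$, $\theta>0$ and $w\ge1$, there is $\lambda_0>0$ with the following property. Let $T>0$, and let the graph satisfy Assumption~\ref{A1} and $\lambda\le\lambda_0$. If $K$ has positive entries and
\[
\omega(K)>\frac{\lambda}{\lambda_0T},
\]
then, for every choice of the $\gamma_i>0$, some periodic admissible schedule makes the unforced system \eqref{err} exponentially unstable.
\end{thm}

\begin{proof}
Assume (S), and normalize as in \eqref{norm}. Denote the normalized cycle bound by $T'$. Fix the constants
\[
m=1+\lceil1/\theta\rceil,\qquad L=n+2V+2,\qquad M=pe^{pL}.
\]
Choose a constant $\tau_*\le1$ such that, in Lemma~\ref{L2},
\begin{equation}\label{small}
\|\Delta\|\le\frac1{2\sqrt nM^2}\quad\text{whenever }\tau_1\le\tau_* .
\end{equation}

\emph{Step 1: a block of staggered outages.} Put
\[
\ell=2m+\Big\lceil\frac{mL}{\min\{\tau_*,T'\}}\Big\rceil,\quad q=(2\ell+4)m,\quad\tau=\frac Lq,
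\]
and $\tau_1=2m^2\tau=mL/(\ell+2)$. Then
\begin{equation}\label{q}
\tau_1\le\min\{\tau_*,T'\},\qquad q\le C(1+1/T').
\end{equation}
Divide $[0,L]$ into $q$ slots of length $\tau$, labeled by the word
\[
0^m\,(1\,2\cdots m)^\ell\,0^{2m}\,(m\cdots2\,1)^\ell\,0^m ,
\]
where powers denote repetition. In a slot labeled $j$, exactly the class $S_j$ of Lemma~\ref{L3} is OFF. Let $\mathcal M$ be the transition matrix of this block. It is $\mathcal J$-symmetric because the word is a palindrome, and $\|\mathcal M\|\le M$.

Consider any periodic sequence of these blocks in which consecutive blocks are either adjacent or separated by a gap. A gap begins and ends with $\tau_1$ units of common ON time. In between, it has either common ON time or the fast common cycles of \eqref{lie}.

Every such sequence satisfies (A). Within the blocks, an outage of $S_j$ with $j\ge1$ has length $\tau$ and follows at least $(m-1)\tau\ge\tau/\theta$ units of ON time. An outage of $S_0$ has length at most $2m\tau$, even across adjacent blocks. It follows at least $\min\{\ell m\tau,\tau_1\}\ge2m\tau/\theta$ units of ON time. Finally, $(1+1/\theta)2m\tau\le\tau_1\le T'$, and each fast cycle contains its own ON time.

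\emph{Step 2: a spectral radius bound.} Expand $(Y\mathcal M)^j$ using the definition of $Y$ in \eqref{Y}. The result is an integral of matrix products against a signed measure of total variation at most $V^j$. By Step 1, each product is a limit of monodromy matrices of periodic admissible schedules. By (S), its trace has modulus at most $nN$. Hence $|\operatorname{tr}(Y\mathcal M)^j|\le nNV^j$ for all $j$. Since $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$ for every square matrix $X$,
\begin{equation}\label{rho}
\rho(Y\mathcal M)\le V .
\end{equation}

\emph{Step 3: a bound on the transient.} By \eqref{small}, $\|\Delta\mathcal M\|\le1/2$. For real $\sigma\ge1$, the operator
\[
\mathcal S(\sigma)=\mathcal J\mathcal M(\sigma I-\Delta\mathcal M)^{-1}
=\sum_{j\ge0}\frac{\mathcal J\mathcal M(\Delta\mathcal M)^j}{\sigma^{j+1}}
\]
is self-adjoint, since each $\mathcal M(\Delta\mathcal M)^j$ is a palindromic product. Moreover,
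\[
\sigma I-Y\mathcal M=(I-\mathcal P\mathcal S(\sigma))(\sigma I-\Delta\mathcal M).
\]
By \eqref{rho}, $I-\mathcal P\mathcal S(\sigma)$ is invertible for all $\sigma>V$. So is $I-\mathcal P^{1/2}\mathcal S(\sigma)\mathcal P^{1/2}$, which has the same determinant. The latter operator is self-adjoint, is continuous in $\sigma$, and tends to $I$ as $\sigma\to\infty$. It is therefore positive definite for all $\sigma>V$.

Since $\mathcal P\succeq I\otimes BB\T$, every $x$ satisfies $|\langle\phi\otimes B,x\rangle|\le\|\mathcal P^{1/2}x\|$. Thus $\phi\otimes B=\mathcal P^{1/2}y$ for some $y$ with $\|y\|\le1$, and
\[
\langle\phi\otimes B,\mathcal S(2V)(\phi\otimes B)\rangle\le1 .
\]
Now use $JB=K\T$, $\|K\|\le\sqrt n$, and
\[
\|(I-\Delta\mathcal M/(2V))^{-1}-I\|\le M\|\Delta\|.
\]
Together with \eqref{small}, these give
\begin{equation}\label{upper}
\langle\phi\otimes K\T,\mathcal M(\phi\otimes B)\rangle\le2V+1 .
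\end{equation}

\emph{Step 4: the block imitates a blackout.} Insert \eqref{dyson} into the left side of \eqref{upper}. After factors from the same slot are merged, every $X$ has the form required in Lemma~\ref{L3}. Replacing every $\langle\phi,X\phi\rangle_H$ by one gives $Ke^{LA}B$, and changes the value by at most $\sqrt nM\sqrt{\Lambda q\lambda}$. Since $L\ge n$ and $k_j=1$ for some $j\ge2$,
\[
Ke^{LA}B=\sum_{j=1}^nk_j\frac{L^{j-1}}{(j-1)!}\ge L\ge2V+2 .
\]
Comparison with \eqref{upper} yields $nM^2\Lambda q\lambda\ge1$. By \eqref{q}, there is a constant $\lambda_0$ with $\lambda(1+1/T')\ge2\lambda_0$. If $\lambda\le\lambda_0$, this forces $T'\le\lambda/\lambda_0$.

In the original units, $T'=\omega(K)T$. Hence (S) fails under the hypotheses of the theorem, and some monodromy matrix has spectral radius greater than one.
\end{proof}

A matching design is constructed next. It follows the usual low-gain principle of making the zeros of $k$ slower than the first-order consensus dynamics; time scaling is used for the same purpose in \cite{cs}. Put $\delta=\lambda/(8T)$ and choose
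\begin{equation}\label{design}
k(\sigma)=(\sigma+\omega_0)^{n-1},\quad\omega_0=\frac{\delta}{4^{n+1}},\quad\gamma_i\ge\frac{1+\theta}{Td_i}.
\end{equation}

The matrix $W=I-D^{-1}H$ is nonnegative, is self-adjoint for the $D$ inner product, and has spectral radius $1-\lambda$. Define
\[
\psi=\one+\tfrac\lambda2\big((1-\tfrac\lambda2)I-W\big)^{-1}\one .
\]
The Neumann series, the inequality $W\one\le\one$, and the spectral theorem give, respectively,
\begin{equation}\label{psi}
\psi\ge\one,\quad W\psi\le(1-\tfrac\lambda2)\psi,\quad\|\psi\|_D\le2\|\one\|_D .
\end{equation}
Let $\|x\|_\psi=\max_i|x_i|/\psi_i$.

\begin{lemma}\label{L4}\upshape
Under \eqref{design}, every admissible schedule satisfies $\|\Psi(t,t_0)\|_\psi\le2e^{-\delta(t-t_0)}$ for $t\ge t_0\ge0$.
\end{lemma}

\begin{proof}
In a window of length $t'$, an agent is ON for at least $(t'-T)/(1+\theta)$ units of time. This is seen by discarding the first incomplete cycle. The solution of $\dot g_i=1-\gamma_id_i\chi_ig_i$ with $g_i(t_0)=0$ therefore satisfies
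\[
0\le g_i\le T+\frac{1+\theta}{\gamma_id_i}\le2T .
\]
Put $\bar x_i=\psi_i(1+2\delta g_i)e^{-\delta(t-t_0)}$. From $2\delta g_i\le\lambda/2$ and \eqref{psi},
\begin{multline*}
e^{\delta(t-t_0)}\psi_i^{-1}[\dot{\bar x}+\Sigma Q\bar x]_i\ge2\delta-\delta(1+2\delta g_i)\\
+\gamma_id_i\chi_i\big[1-(1-\tfrac\lambda2)(1+\tfrac\lambda2)\big]\ge0 .
\end{multline*}
Since $\Psi$ is nonnegative, $\Psi(t,t_0)\psi\le\bar x(t)\le2e^{-\delta(t-t_0)}\psi$, which proves the claim.
\end{proof}

\begin{thm}\label{T2}\upshape
Let $n\ge2$ and $\theta,T>0$, and let Assumptions~\ref{A1} and~\ref{A2} hold.

(a) The design \eqref{design}, in which $\omega_0=2^{-2n-5}\lambda/T$, achieves
\[
\mathcal R\ge\omega_0/2,\qquad\mathcal E\le2^{n+2}c_z\,\omega_0^{1-n}.
\]

(b) There are $\lambda_1,\kappa,C>0$, depending only on $n,\theta,w$, such that for $\lambda\le\lambda_1$ every design satisfies
\[
\mathcal R\le C\frac\lambda T,\qquad\mathcal E\ge\kappa\,c_z\min\{T,1\}\Big(\frac T\lambda\Big)^{n-1}.
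\]
\end{thm}

\begin{proof}
(a) Let $e$ be the vector of the errors $\eta_{i,1}-z_r$. The variables $y_j=(1+\omega_0^{-1}d/dt)^{j-1}e$, $j=1,\dots,n$, are linear coordinates for \eqref{err}. They satisfy
\begin{align*}
\dot y_j&=-\omega_0y_j+\omega_0y_{j+1},\qquad j<n,\\
\dot y_n&=-\Sigma Qy_n+\omega_0\textstyle\sum_j\beta_jy_j-\omega_0^{1-n}z_r^{(n)}\one .
\end{align*}
Here $\sum_j\beta_jx^{j-1}=(x-1)x^{n-1}-(x-1)^n$, so $\sum_j|\beta_j|\le2^n$. Integration by parts, \eqref{mono} and $|z_r^{(n-1)}|\le c_z$ give
\[
\Big\|\int_0^t\Psi(t,t')\one\,z_r^{(n)}(t')\,dt'\Big\|_\psi\le2c_z .
\]

For the unforced system, take $\sigma=\omega_0/2$ and $F=0$. For the forced system, take $\sigma=0$ and $F=2c_z\omega_0^{1-n}$. On a finite interval $[0,t_1]$, let $Y_j=\sup e^{\sigma t}\|y_j(t)\|_\psi$. Put $Y_*=\max_{1\le j\le n}Y_j$ and $Y_0=\max_j\|y_j(0)\|_\psi$. Variation of constants and Lemma~\ref{L4} give $Y_j\le Y_0+2Y_{j+1}$ for $j<n$, and
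\[
Y_n\le2Y_0+\frac{2^{n+1}\omega_0}{\delta-\sigma}Y_*+F\le2Y_0+2^{-n}Y_*+F .
\]
Hence $Y_*\le2^{n-1}(Y_0+Y_n)$, and so $Y_*\le2^n(3Y_0+F)$ for every $t_1$.

The unforced case proves the bound on $\mathcal R$. By superposition, $\limsup_t\|e\|_\psi\le2^{n+1}c_z\omega_0^{1-n}$. The bound on $\mathcal E$ then follows from \eqref{psi}.

(b) Suppose first that some periodic admissible schedule has a multiplier of modulus at least one. Then $\mathcal R\le0$. The position component of a corresponding Floquet solution is not identically zero on a period, because the other components are its derivatives. Taking $z_r=0$ and scaling the real or imaginary part of this solution gives $\mathcal E=\infty$.

Otherwise (S) holds and $\mathcal F_1$ is Hurwitz, so all $k_j>0$. Absorb $k_1$ into the $\gamma_i$, without rescaling time. For $\lambda_1\le\lambda_0$, Theorem~\ref{T1} gives
\begin{equation}\label{om}
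k_j\le\omega^{j-1},\qquad\omega:=\omega(K)\le\frac\lambda{\lambda_0T}.
\end{equation}
Let $\sigma_1,\dots,\sigma_n$ be the roots of $\sigma^n+\mu k(\sigma)$ for an eigenvalue $\mu$ of $Q$. Then
\[
\omega^{n-1}\ge k_n=\frac{\prod_j|\sigma_j|}{|\sum_j\sigma_j|}\ge\frac1n\min_j|\sigma_j|^{n-1}.
\]
Thus the decay rate is at most $2\omega$ even when no outage occurs. This proves the bound on $\mathcal R$.

For the error bound, let $\lambda_1\le\lambda_0/12$, and put
\[
T_0=\min\{T,1\},\quad\Omega=\frac{2\pi}{T_0},\quad\epsilon=\frac\theta{1+\theta},\quad a=\frac{c_z}{2\Omega}.
\]
Then $\omega T_0\le1/12$. Use the common $T_0$-periodic schedule $\chi$ that is OFF for $|t|<\epsilon T_0/2$ modulo $T_0$. Let $z_r$ be the sinusoid with
\[
u:=k(d/dt)z_r=-a\cos\Omega t .
\]
By \eqref{om}, $|k(\mathrm i\Omega)|\ge\Omega^{n-1}/2$. Since $\Omega\ge1$, it follows that $|z_r^{(l)}|\le2a\Omega=c_z$ for $1\le l\le n$.

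Let $x=[\eta_{1,1},\dots,\eta_{N,1}]\T$ in the periodic steady state, and put $s=k(d/dt)x$. Then
\begin{equation}\label{s}
\dot s=-\chi Q(s-u\one)+f,\qquad f=\sum_{j=2}^nk_jx^{(n-j+1)} .
\end{equation}
Write $\operatorname{av}$ for the mean over one period. Note that $\operatorname{av}u=0$ and $\operatorname{av}f=0$.

Let $s^0$ be the periodic solution of \eqref{s} with $f$ omitted. By \eqref{mono}, each entry of $s^0$ is a weighted mean of values of $u$ at earlier ON times. Hence $s^0\ge-a\cos(\pi\epsilon)\one$. Averaging the equation for $s^0$ gives $\operatorname{av}[\chi(s^0-u\one)]=0$. Therefore
\begin{equation}\label{bias}
\operatorname{av}s^0=\operatorname{av}[(1-\chi)(s^0-u\one)]\ge a\kappa_2\one,
\end{equation}
where $\kappa_2=\pi^{-1}\sin\pi\epsilon-\epsilon\cos\pi\epsilon>0$.

It remains to bound $\tilde s=s-s^0$. This function satisfies $\dot{\tilde s}=-\chi Q\tilde s+f$, and so $\operatorname{av}[\chi\tilde s]=0$. Consider one coordinate in an $H$-orthonormal eigenbasis of $Q$. Let $o$ be that coordinate of $\one$, and let $|\cdot|_\infty$ be the maximum modulus of that coordinate over time. The scalar equation for $s^0$ gives $|s^0|_\infty\le a|o|$.

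The coordinate of $\tilde s$ has a zero in every period, so $|\tilde s|_\infty\le T_0|f|_\infty$. The coordinates of $x',\dots,x^{(n-1)}$ also have zeros, and $x^{(n)}=\dot s-f$. Consequently,
\begin{align*}
|f|_\infty&\le\sum_{j=2}^n\omega^{j-1}T_0^{j-2}|x^{(n-1)}|_\infty\le2\omega|x^{(n-1)}|_\infty,\\
|x^{(n-1)}|_\infty&\le2|s|_\infty+T_0|f|_\infty\le2a|o|+3T_0|f|_\infty .
\end{align*}
Since $\omega T_0\le1/12$, these inequalities yield $|\tilde s|_\infty\le8\omega T_0a|o|$. Sum the squares over all coordinates, and use \eqref{lambda}, \eqref{om} and $\|\one\|_H\le\|\one\|_D$:
\[
\|\operatorname{av}\tilde s\|_D\le\frac{8\omega T_0a}{\sqrt\lambda}\|\one\|_H\le\frac{8a\sqrt\lambda}{\lambda_0}\|\one\|_D .
\]

Decrease $\lambda_1$ so that $8\sqrt{\lambda_1}/\lambda_0\le\kappa_2/2$. Then \eqref{bias} gives $\|\operatorname{av}s\|_D\ge\frac12a\kappa_2\|\one\|_D$. Finally, $\operatorname{av}s=k_n\operatorname{av}(x-z_r\one)$, so
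\[
\mathcal E\ge\frac{a\kappa_2}{2k_n}\ge\frac{\kappa_2c_zT_0}{8\pi}\Big(\frac{\lambda_0T}\lambda\Big)^{n-1}.\qedhere
\]
\end{proof}

\section{Illustrative Results}

The comparisons in this section are analytical. Consider first the design of \cite{source} under common schedules. It uses $K=c_0B\T P$ with $c_0\lambda_{\min}(Q)\ge1$. The positive definite matrix $P$ satisfies, for some $\delta_\alpha,\delta_\beta>0$,
\begin{align*}
A\T P+PA-2PBB\T P&\preceq-\delta_\alpha P,\\
A\T P+PA&\preceq\delta_\beta P .
\end{align*}
Let $\theta<\delta_\alpha/\delta_\beta$. A common schedule decouples \eqref{err} in an eigenbasis of $Q$. In each mode, the quadratic form of $P$ decays at rate at least $\delta_\alpha$ when ON and grows at rate at most $\delta_\beta$ when OFF. Each modal transition matrix is thus bounded by $C'e^{-\delta'(t-t')}$, where
\[
\delta'=\frac{\delta_\alpha-\theta\delta_\beta}{2(1+\theta)}
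\]
and $C'$ does not depend on the graph. For $\gamma_i=1/d_i$, the eigenbasis can be taken $D$-orthonormal. The tracking error is then at most $C'c_z/\delta'$ on every graph. Since $\delta'$ does not depend on $T$, the scaling \eqref{scale} also gives any desired rate.

Now let each agent have its own schedule. The first matrix inequality makes $A-BB\T P$ Hurwitz, so $K$ has positive entries. Its bandwidth $\omega$ does not depend on $c_0$. For the gain $[18.9737,\ 21.7679]$ of \cite{source}, it is about $0.87$.

By Theorem~\ref{T1}, for any $\theta>0$ and any graph satisfying Assumption~\ref{A1} with $\lambda<\lambda_0\min\{1,\omega T\}$, every $c_0>0$ admits a destabilizing schedule. Any local controllers that keep $\mathbb E|z_i-\eta_{i,1}|$ bounded then make $\max_i\mathbb E|z_i-z_r|$ unbounded for suitable initial states. This does not contradict \cite[Theorem~1]{source}, which assumes a common schedule. No claim is made about the four-agent network simulated there.

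Table~\ref{tab} evaluates Theorem~\ref{T2} for three families with unit weights.

\begin{table}[h]
\centering
\caption{Orders of the optimal rate and error under individual outages, for fixed $n,\theta,T,c_z$ and $N\to\infty$.}\label{tab}
\begin{tabular}{lccc}
\hline
Graph & $\lambda$ & Rate & Error\\
\hline
Complete, all $b_i=1$ & $1/N$ & $N^{-1}$ & $N^{n-1}$\\
Path, leader at one end & $1-\cos\frac\pi{2N}$ & $N^{-2}$ & $N^{2(n-1)}$\\
Lollipop & $\Theta(N^{-3})$ & $N^{-3}$ & $N^{3(n-1)}$\\
\hline
\end{tabular}
\end{table}

In the first row, $H=(N+1)I-\one\one\T$ and $D=NI$. Every follower hears the leader directly, yet the optimal error grows as $N^{n-1}$. For $\theta<\delta_\alpha/\delta_\beta$, deleting all links between followers would decouple them and restore a bounded error.

In the second row, the positive eigenvector is $\sin(i\pi/2N)$, $i=1,\dots,N$.

In the third row, half of the followers form a clique, joined to the leader by a path through the others. A test vector that is linear on the path and constant on the clique gives $\lambda=O(N^{-3})$. Conversely, every graph satisfying Assumption~\ref{A1} has $\max_ix_i^2\le N\|x\|_H^2$ and $\sum_id_i\le wN^2$, so $\lambda\ge1/(wN^3)$. The lollipop is therefore a worst case, up to constants.

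\section{Conclusion}

The static virtual systems of \cite{source} were analyzed when each agent loses reception on its own schedule. On undirected graphs with bounded weights and small $\lambda$, any positive OFF-to-ON ratio restricts the stable bandwidth to order $\lambda/T$. The optimal rate is of that order, and for $T\ge1$ the optimal tracking error is of order $c_z(T/\lambda)^{n-1}$. One explicit design attains both.

The lower bounds concern worst-case schedules and the protocol \eqref{sys}. They do not cover random outages or protocols with additional memory. Their constants are not explicit, because Lemma~\ref{L1} uses compactness. The sharp dependence on $\theta$ remains open, as does the factor $T$ between the two error bounds when $T<1$.

\end{document}
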